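\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Completeness Proof for the Lighthouse Logic\\ of Diffusion in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The article gives a short proof of a theorem of Azimipour and Naumov: for any finite sociogram with non-negative real weights, Armstrong axioms and Lighthouse axiom derive every propositional property of influence that is true under all choices of non-negative thresholds. The proof takes the threshold of an agent to be the least level of peer pressure that guarantees adoption. Armstrong axioms apply because this level guarantees adoption, and Lighthouse axiom applies because it is the least one. Short proofs of soundness and, for each fixed sociogram, of decidability are included.
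\end{abstract}

\section{Introduction}

In this article we revisit the logic of influence in the threshold model of diffusion, which goes back to Granovetter~\cite{g78} and Schelling~\cite{s78}. A product spreads through a finite set of agents. Each agent who uses it puts a fixed non-negative amount of pressure on each of her peers. An agent becomes a user, and remains one, when the total pressure on her reaches her threshold. The weighted graph of these amounts is a {\em sociogram}, and a sociogram equipped with non-negative thresholds is a {\em social network}. Formula $A\rhd B$ says that the diffusion started by the agents in set $A$ reaches every agent in set $B$.

\begin{figure}[ht]
$$p\;\xrightarrow{\quad 1\quad}\;q\;\xrightarrow{\quad 1\quad}\;r$$
\caption{Sociogram $S_0$}\label{path fig}
\end{figure}

For example, let network $N_0$ be obtained from the sociogram in Figure~\ref{path fig} by giving each agent threshold $1$. Formula $p\rhd r$ is true in $N_0$, since $p$ converts $q$ and then $q$ converts $r$. Formula $\varnothing\rhd r$ is false, since nobody adopts the product on her own.

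Azimipour and Naumov~\cite{an16} proved that the formulas true in all networks with a given sociogram are exactly those derivable from four axioms. Three of them are Armstrong's axioms of functional dependence~\cite{a74}. The fourth is {\em Lighthouse axiom}. Read contrapositively, it says that a set $B$ influences nobody outside of $B$ if each outside agent resists some set that presses on her at least as hard as $B$ does. Our contribution is a simpler proof of their completeness theorem, for the same axioms and the same semantics.

Proving completeness amounts to recovering thresholds from a relation $\rhd$ that obeys the axioms. It is tempting to give agent $a$ the least pressure exerted on her by any set $C$ such that $C\rhd a$. This fails because influence can be indirect. In network $N_0$, set $\{p\}$ influences agent $r$ while putting pressure $0$ on her, but threshold $0$ would make $\varnothing\rhd r$ true. The remedy is to change the quantifier. Call a level of pressure {\em sufficient} for agent $a$ if $C\rhd a$ for {\em every} set $C$ whose pressure on $a$ reaches this level. In network $N_0$, level $0$ is not sufficient for $r$, as the empty set shows, while level $1$ is. We take as the threshold the least sufficient level in a finite list that includes all pressures that can occur. Let $A^*$ be the set of agents reached from set $A$ under these thresholds. The proof consists of two observations.
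\begin{enumerate}
\item The thresholds are {\em sufficient}, so each adoption is an instance of relation $\rhd$. Armstrong axioms chain these instances into $A\rhd A^*$.
\item The thresholds are {\em least}, so the pressure of $A^*$ is insufficient for each agent outside of $A^*$. This is precisely the premise of Lighthouse axiom as read above. Thus, $A^*\rhd a$ only if $a\in A^*$.
\end{enumerate}
Together they show that $A\rhd B$ if and only if $B\subseteq A^*$.

The closest earlier work is the original proof, which is the only other proof known to us. We compare with its arXiv version~\cite[Section~7]{an16}, where it occupies twelve lemmas in addition to earlier lemmas about diffusion. That proof introduces a second, syntactic, closure $\widehat{A}$. It defines thresholds by cases, using a maximum over syntactically closed sets and a number $\epsilon$ smaller than all gaps between pressures. It then shows that diffusion fixes each set $\widehat{A}$, and it uses monotonicity of diffusion to compare the two closures. The present proof needs no second closure, no $\epsilon$, no fixed-point lemma for $\widehat{A}$, and no monotonicity of diffusion. Beyond the definition of diffusion, it uses only the fact that diffusion stops.

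Two ideas are retained from~\cite{an16}: to build a canonical network whose thresholds lie just above the pressures that the agents resist, and to apply Lighthouse axiom to set $A^*$ and its complement~\cite[Lemma~22]{an16}. The saving comes from describing the thresholds through sufficiency, which lets us verify the network directly. The chaining in the first observation is the usual argument for computing the closure of a set of database attributes, see~\cite{guw09}. Naumov and Tao~\cite{nt16} also derive formulas along a diffusion chain in their logic of marketing. They do not fix the sociogram, and their canonical network for promotional marketing has its own weights and additional agents. Other complete logics of diffusion, in dynamic languages, are due to Christoff and Hansen~\cite{ch15} and to Baltag, Christoff, Rendsvig, and Smets~\cite{bcrs19}. No result of any of these works is assumed below.

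The plan of the article is as follows. Sections~\ref{syntax section} and~\ref{axioms section} recall the logical system, and Section~\ref{example section} illustrates it. Section~\ref{star section} records two facts about diffusion, and Section~\ref{soundness section} derives soundness from them. Section~\ref{completeness section} contains the proof of completeness. Section~\ref{decidability section} treats decidability, and Section~\ref{conclusion section} concludes.

\section{Syntax and Semantics}\label{syntax section}

The notions in this section and the axioms in the next one are those of~\cite{an16}.

\begin{definition}
Given a finite set $\mathcal{A}$, language $\Phi(\mathcal{A})$ consists of the formulas built by means of implication $\to$ from constant $\bot$ and atomic formulas $A\rhd B$, where $A,B\subseteq\mathcal{A}$.
\end{definition}

Other Boolean connectives are the usual abbreviations. A disjunction indexed by agents is taken in some fixed order, and the empty disjunction is $\bot$. Inside atomic formulas, a comma denotes union and $a$ stands for $\{a\}$.

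\begin{definition}
A sociogram $S=(\mathcal{A},w)$ consists of a finite set of agents $\mathcal{A}$ and a function $w:\mathcal{A}^2\to[0,\infty)$. A social network based on $S$ is a triple $(\mathcal{A},w,\theta)$, where $\theta:\mathcal{A}\to[0,\infty)$. The pressure of a set $C\subseteq\mathcal{A}$ on an agent $a$ is $\|C\|_a=\sum_{c\in C}w(c,a)$.
\end{definition}

\begin{definition}\label{diffusion}
Given a social network $(\mathcal{A},w,\theta)$ and a set $A\subseteq\mathcal{A}$, put
$$
A^0=A,\qquad A^{k+1}=A^k\cup\{a\in\mathcal{A}\mid \|A^k\|_a\ge\theta(a)\},\qquad A^*=\bigcup_{k\ge 0}A^k.
$$
\end{definition}

In particular, $A\subseteq A^*$.

\begin{definition}\label{sat}
For a social network $N$, statement $N\vDash A\rhd B$ means that $B\subseteq A^*$. Relation $\vDash$ is extended to all formulas by the classical truth tables for $\bot$ and $\to$.
\end{definition}

\section{Axioms}\label{axioms section}

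The axioms associated with a sociogram $S=(\mathcal{A},w)$ are listed below. All sets in them are subsets of $\mathcal{A}$.
\begin{enumerate}
\item Reflexivity: $A\rhd B$, where $B\subseteq A$.
\item Transitivity: $A\rhd B\to(B\rhd C\to A\rhd C)$.
\item Augmentation: $A\rhd B\to(A,C\rhd B,C)$.
\item Lighthouse:
$$
\bigvee_{a\in\mathcal{A}\setminus B}B\rhd a\;\to\bigvee_{a\in\mathcal{A}\setminus B}C_a\rhd a,
$$
where $\|B\|_a\le\|C_a\|_a$ for each $a\in\mathcal{A}\setminus B$.
\end{enumerate}
Notation $\vdash_S\phi$ means that $\phi$ is obtained by Modus Ponens from these axioms and the propositional tautologies of language $\Phi(\mathcal{A})$.

\section{Example}\label{example section}

In sociogram $S_0$ of Figure~\ref{path fig}, agent $r$ puts no pressure on anyone. Thus, $r\rhd q$ can be true only if another agent adopts the product on her own. Here is the formal version of this reasoning.

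\begin{proposition}
$\vdash_{S_0} r\rhd q\to(\varnothing\rhd p\vee\varnothing\rhd q)$.
\end{proposition}
\begin{proof}
Take $B=\{r\}$ and $C_p=C_q=\varnothing$. Since $\|B\|_p=\|B\|_q=0$, formula
$$(r\rhd p\vee r\rhd q)\to(\varnothing\rhd p\vee\varnothing\rhd q)$$
is an instance of Lighthouse axiom. The claim is its propositional consequence.
\end{proof}

\section{Properties of Star Closure}\label{star section}

Fix a social network $(\mathcal{A},w,\theta)$. Call a set $D\subseteq\mathcal{A}$ {\em stable} if $\|D\|_a<\theta(a)$ for each $a\in\mathcal{A}\setminus D$. Of the two lemmas below, completeness needs only the first.

\begin{lemma}\label{stable}
Set $A^*$ is stable for each $A\subseteq\mathcal{A}$.
\end{lemma}
\begin{proof}
Since $A^0\subseteq A^1\subseteq\dots$ and set $\mathcal{A}$ is finite, $A^*=A^k$ for some $k$. Thus, $\|A^*\|_a\ge\theta(a)$ implies $a\in A^{k+1}\subseteq A^*$.
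\end{proof}

\begin{lemma}\label{least}
If $A\subseteq D$ and set $D$ is stable, then $A^*\subseteq D$.
\end{lemma}
\begin{proof}
If $A^k\subseteq D$, then $\|A^k\|_a\le\|D\|_a<\theta(a)$ for each $a\notin D$, so $A^{k+1}\subseteq D$. The claim follows by induction on $k$.
\end{proof}

\section{Soundness}\label{soundness section}

We prove soundness to keep the account of the system self-contained. It is not used later.

\begin{theorem}
If $\vdash_S\phi$, then $N\vDash\phi$ for each social network $N$ based on sociogram $S$.
\end{theorem}
\begin{proof}
Tautologies are true in $N$ and Modus Ponens preserves truth. We check the four axioms using Lemma~\ref{stable} and Lemma~\ref{least}.

{\em Reflexivity.} If $B\subseteq A$, then $B\subseteq A^*$.

{\em Transitivity.} If $B\subseteq A^*$ and $C\subseteq B^*$, then $C\subseteq B^*\subseteq A^*$, because set $A^*$ is stable.

{\em Augmentation.} Stable set $(A\cup C)^*$ contains $A$ and $C$. Hence, it contains $A^*\cup C$, and so it contains $B\cup C$ whenever $B\subseteq A^*$.

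{\em Lighthouse.} Suppose that the conclusion is false. Then for each $a\notin B$ we have $a\notin (C_a)^1$, and so $\|B\|_a\le\|C_a\|_a<\theta(a)$. Thus, set $B$ is stable and $B^*=B$. Therefore, the premise is false as well.
\end{proof}

\section{Completeness}\label{completeness section}

Throughout this section, $S=(\mathcal{A},w)$ is an arbitrary sociogram. We show that each assignment of truth values that respects the axioms comes from a social network based on $S$. Completeness is then deduced as Theorem~\ref{completeness theorem}.

\subsection{Preliminaries}

Since set $\mathcal{A}$ is finite, the four axioms have finitely many instances. Let $\alpha_S$ be their conjunction. Then $\vdash_S\alpha_S$ by propositional reasoning.

Consider any assignment $v$ of truth values to atomic formulas that makes $\alpha_S$ true. We write $A\rhd_v B$ if $v$ makes formula $A\rhd B$ true. Thus, relation $\rhd_v$ obeys all four axioms. In particular, it is transitive, and $A\rhd_v B$ whenever $B\subseteq A$.

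\subsection{Canonical Social Network}

\begin{definition}\label{sufficient}
A number $t$ is sufficient for agent $a$ if $C\rhd_v a$ for every set $C\subseteq\mathcal{A}$ such that $\|C\|_a\ge t$.
\end{definition}

\begin{definition}\label{canonical}
The canonical network is $N_v=(\mathcal{A},w,\theta)$, where $\theta(a)$ is the least number sufficient for $a$ in the finite set
$$
\{\|C\|_a\mid C\subseteq\mathcal{A}\}\cup\{\|\mathcal{A}\|_a+1\}.
$$
\end{definition}

No set exerts pressure $\|\mathcal{A}\|_a+1$ or more on agent $a$, so this number is vacuously sufficient. Hence, $\theta(a)$ exists, and it is non-negative. In the next three lemmas, $A$ and $B$ are arbitrary subsets of $\mathcal{A}$, and sets $A^k$ and $A^*$ are computed in network $N_v$.

\begin{lemma}\label{reach}
$A\rhd_v A^*$.
\end{lemma}
\begin{proof}
List the agents in $A^*\setminus A$ as $a_1,\dots,a_m$ in the order in which they enter the chain $A^0\subseteq A^1\subseteq\dots$, breaking ties arbitrarily. Let $D_i=A\cup\{a_1,\dots,a_i\}$ for $0\le i\le m$.

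If $a_i\in A^{k+1}\setminus A^k$, then $\|A^k\|_{a_i}\ge\theta(a_i)$. Thus, $A^k\rhd_v a_i$, because $\theta(a_i)$ is sufficient for $a_i$. Since $A^k\subseteq D_{i-1}$, Augmentation by set $D_{i-1}$ gives $D_{i-1}\rhd_v D_i$. Therefore,
$$
A\rhd_v D_0\rhd_v D_1\rhd_v\dots\rhd_v D_m=A^*,
$$
where the first link is by Reflexivity. Transitivity completes the proof.
\end{proof}

\begin{lemma}\label{stop}
If $A^*\rhd_v b$, then $b\in A^*$.
\end{lemma}
\begin{proof}
Consider any agent $a\notin A^*$. By Lemma~\ref{stable}, $\|A^*\|_a<\theta(a)$. Hence, by the minimality of $\theta(a)$, number $\|A^*\|_a$ is not sufficient for $a$. By Definition~\ref{sufficient}, this means that there is a set $C_a$ such that $\|A^*\|_a\le\|C_a\|_a$ and $C_a\rhd_v a$ fails.

Sets $C_a$ and $B=A^*$ determine an instance of Lighthouse axiom whose conclusion is false under $v$. So its premise is false too. That is, $A^*\rhd_v b$ fails for every $b\notin A^*$.
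\end{proof}

\begin{lemma}\label{truth}
$A\rhd_v B$ if and only if $N_v\vDash A\rhd B$.
\end{lemma}
\begin{proof}
$(\Rightarrow):$ For each $b\in B$, Reflexivity supplies the outer links of the chain $A^*\rhd_v A\rhd_v B\rhd_v b$. Thus, $b\in A^*$ by Transitivity and Lemma~\ref{stop}. Therefore, $B\subseteq A^*$.

$(\Leftarrow):$ If $B\subseteq A^*$, then $A\rhd_v A^*\rhd_v B$ by Lemma~\ref{reach} and Reflexivity. Therefore, $A\rhd_v B$ by Transitivity.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Azimipour and Naumov]\label{completeness theorem}
Let $S=(\mathcal{A},w)$ be a sociogram. If a formula $\phi\in\Phi(\mathcal{A})$ is true in all social networks based on $S$, then $\vdash_S\phi$.
\end{theorem}
\begin{proof}
Let $v$ be any assignment that makes $\alpha_S$ true. By Lemma~\ref{truth}, assignment $v$ and network $N_v$ agree on atomic formulas. Both follow the classical truth tables, so they agree on all formulas. Since $N_v\vDash\phi$, assignment $v$ makes $\phi$ true. Thus, $\alpha_S\to\phi$ is a tautology. Since $\vdash_S\alpha_S$, Modus Ponens yields $\vdash_S\phi$.
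\end{proof}

\section{Decidability}\label{decidability section}

In~\cite[Section~8]{an16}, decidability is obtained for rational weights by examining the canonical networks. Formula $\alpha_S$ gives it directly, and for a fixed sociogram the weights may be real.

\begin{theorem}
For each fixed sociogram $S=(\mathcal{A},w)$, there is an algorithm that decides whether $\vdash_S\phi$ for a given formula $\phi\in\Phi(\mathcal{A})$.
\end{theorem}
\begin{proof}
The formulas $\phi$ for which $\alpha_S\to\phi$ is a tautology include all axioms and tautologies, and they are closed under Modus Ponens. Conversely, each of them is derivable because $\vdash_S\alpha_S$. Hence, it suffices to inspect the truth table of $\alpha_S\to\phi$. Here $\alpha_S$ is a single finite formula, which can be built into the algorithm.
\end{proof}

If the weights are rational, then $\alpha_S$ can be computed from $S$, so the sociogram may also be a part of the input.

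\section{Conclusion}\label{conclusion section}

We have reproved the completeness of Armstrong and Lighthouse axioms for each finite sociogram with non-negative weights by giving every agent her least sufficient threshold. Armstrong axioms show that the resulting diffusion does not go too far, and Lighthouse axiom shows that it does not stop too early.

The proofs of soundness and completeness never use that pressure is a sum. They remain valid word for word if $\|C\|_a$ is any fixed non-negative real function of $C$ and $a$ that does not decrease as set $C$ grows. Such functions appear in the general threshold model of Kempe, Kleinberg, and Tardos~\cite{kkt03}. The proof of completeness does need the pressures to be fixed in advance. For this reason, it does not answer the question in~\cite{an16} about unweighted sociograms, where the weights vary together with the thresholds.

\end{document}
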